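# The Sharpness Floor of DP-FedPGN: How Far a Privatized Gradient Norm Penalty Flattens the Global Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client-level differentially private federated learning tends to produce sharp models. DP-FedPGN counters this by evaluating gradients at a point shifted by $\rho$ along the last private global update. However, that update is mostly privacy noise, and it is not known how much flattening survives. We determine this for nonconvex losses of low intrinsic dimension with a manifold of minima. Let $\nu$ be the norm of the noise in one averaged gradient, let $\beta$ be the momentum weight, and put $\lambda_c=(\nu/\rho)\sqrt{\beta/(2-\beta)}$. Up to $O(\rho)$, the algorithm leaves minima of sharpness below $\lambda_c$ unchanged. When a direction of flattening exists, it flattens sharper minima down to $\lambda_c$ and no further. The result allows constant server steps, heterogeneous clients, local steps, partial participation and repeated eigenvalues. Moreover, with an explicit $\beta$, the perturbation of DP-FedPGN finds a hidden sharp direction as fast as any server-side rule of the same radius, including the leading constant. Under Rényi accounting this gives a sharp threshold of order $\sqrt{d\log d}$ for the number of clients.

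**Index Terms:** Federated learning, differential privacy, flat minima, implicit bias, edge of stability.

## I. Introduction

In federated learning (FL), clients train a shared model while keeping their data. Client-level differential privacy (DP) hides each participant by clipping its update and adding Gaussian noise [2]. The resulting models are observed to be sharp, which led Shi et al. [3] to run sharpness-aware minimization (SAM) [4] on each client.

Liu et al. [1] argue that flat local losses need not give a flat global loss. Their algorithm, DP-FedPGN, penalizes the global gradient norm. All clients perturb the model along the server's momentum vector, which is already private. The evidence for flatter minima is experimental, since the convergence theorem in [1] concerns only gradient norms.

### A. Motivation

The perturbation is the momentum divided by its norm, and this norm is almost entirely noise. The ResNet-18 experiments of [1] have dimension $d\approx1.1\times10^7$, noise multiplier $0.8$, fifty clients per round and $\beta=0.3$. With clipping threshold $C$, the noise in one server step has norm about $74C$, while the clipped gradients contribute at most $3.4C$. We therefore ask:

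*How flat a minimum does the penalty reach when its direction is normalized by privacy noise?*

### B. Contributions

- We prove that privacy noise creates an explicit sharpness floor $\lambda_c$. Below it, the penalty does not move the model along the minima (Theorem 1).
- We prove that the floor is attained. An initial sharpness $\Lambda_0$ becomes $\min\{\Lambda_0,\lambda_c\}+O(\rho)$ in all but polylogarithmically many rounds (Theorem 2). For matrix factorization this covers every floor above the least possible sharpness.
- We show that $\beta=1-(1+\kappa^2)^{-1/2}$ gives an optimal perturbation rule for finding a sharp direction at signal-to-noise ratio $\kappa$. We derive the exact threshold for the number of clients (Theorem 3 and Corollary 1).

## II. Related Work

- **Stale perturbations.** DP-SAT [5] perturbs along the previous private gradient. Up to a numerical stabilizer, it is the case $K=\beta=1$ below, so Theorems 1 and 2 cover it. FedLESAM [6] uses differences of global models, and Momentum-SAM [7] uses the momentum with the opposite sign. These works do not identify the sharpness reached.

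- **Flat minimization.** Noiseless SAM oscillates and drifts toward a smaller top eigenvalue [8], [9], and normalization sustains this drift [10]. Long and Bartlett [11] derive a stability edge for SAM that depends on the gradient norm. The closest work is by Eisen and Dagan [12]. Their non-private method has the same linearization as our reduced recursion, and they prove local stability below the corresponding threshold and instability above it. They do not determine where an unstable trajectory ends. For gradient descent, instability reduces sharpness through the third derivative [13], and convergence is known near flat minima with a simple top eigenvalue [14]. We follow the noisy trajectory through a decrease in sharpness of order one, without assuming simplicity. Our escape argument adapts the coupling of Jin et al. [15], and our Lyapunov function uses oddness as in absolute stability theory [16].

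- **Eigenvector search.** The noisy power method is analyzed in [17]. Simchowitz et al. [19] prove logarithmic lower bounds, up to constants, for exact queries to a spiked Wigner matrix. Our lower bound uses the information recursion of [18], [19]. With fresh Gaussian noise we make its growth rate exact and match it with DP-FedPGN.

## III. Federated Learning Settings

### A. FL Problem Setup

There are $N$ clients, and the global loss is
$$F(x)=\frac1N\sum_{i=1}^N\mathbb E_{\zeta}F_i(x;\zeta),\qquad x\in\mathbb R^d,\quad d\ge3 .$$
Its *sharpness* is $\Lambda(x)=\lambda_{\max}(\nabla^2F(x))$.

As in work on dimension-independent private learning [20], the gradients lie in a fixed subspace of dimension $k$, unknown to the algorithm. Thus $F_i(x;\zeta)=f_i(u;\zeta)$ and $F(x)=f(u)$, where $u\in\mathbb R^k$ is the orthogonal projection of $x$. We write $H=\nabla^2f$ and $\Lambda(u)=\Lambda(x)$. Unmarked norms are Euclidean or operator norms.

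### B. Differential Privacy

**Definition 1 (Rényi DP [21]).** A mechanism is client-level $(\alpha,\varepsilon)$-RDP if adding or deleting one client's contribution changes its output law by at most $\varepsilon$ in Rényi divergence of order $\alpha$.

Suppose round $r$ releases a sum of client vectors of norm at most $C$, plus $\mathcal N(0,\sigma_r^2C^2I_d)$. Then the run is $(\alpha,\frac\alpha2\sum_r\sigma_r^{-2})$-RDP for every $\alpha>1$ [21]. We say it has *budget* $\epsilon$ if $\sum_r\sigma_r^{-2}\le\epsilon^2$.

## IV. The Algorithm: DP-FedPGN

**Algorithm 1 (DP-FedPGN [1]).** Start from $x^0$ and $g^0=0$. In round $r=0,\dots,R-1$:

1. Set $\delta^r=\rho g^r/\|g^r\|$, with $0/0=0$, and sample $S$ clients uniformly without replacement.
2. Each sampled client starts at $x^r$ and takes $K$ steps $x\leftarrow x-\eta\big(\beta\nabla F_i(x+\delta^r;\zeta)+(1-\beta)g^r\big)$ with fresh samples.
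3. It multiplies the sum of its $K$ gradients by $\beta\eta$ and clips the result to norm $C$. The server receives the sum $\Sigma^r$ of these vectors and $\mathcal N(0,\sigma^2C^2I_d)$ noise.
4. Set $g^{r+1}=(1-\beta)g^r+\Sigma^r/(\eta KS)$ and $x^{r+1}=x^r-\gamma g^{r+1}$.

### A. Discussion

Define
$$G=\frac{C}{\beta\eta K},\qquad \nu=\frac{\sigma G\sqrt d}{S},\qquad m=\nu\sqrt{\frac{\beta}{2-\beta}},\qquad \boxed{\lambda_c=\frac m\rho}. \tag{1}$$
Here $G$ is the clipping level for an averaged gradient, and $m$ is the stationary norm of the noise in $g^r$.

Informally, $\|g^r\|\approx m$ near a minimum, so $\delta^r\approx g^r/\lambda_c$. Along an eigenvector with eigenvalue $\lambda$, the momentum factor $1-\beta$ then becomes $1-\beta+\beta\lambda/\lambda_c$. It exceeds one exactly when $\lambda>\lambda_c$. In that case an oscillation grows until normalization limits it, and the oscillation pushes the model along the minima. We will show that this motion ends at $\lambda_c$.

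**Table I. What is proved about sharpness.**

| Work | Method | Conclusion |
|---|---|---|
| [9] | Noiseless SAM | Follows the gradient flow of $\Lambda$, given an eigengap |
| [12] | Momentum on gradient differences | Local stability threshold |
| [1] | DP-FedPGN | No statement about the Hessian |
| This paper | DP-FedPGN | Sharpness becomes $\min\{\Lambda(x^0),\lambda_c\}+O(\rho)$ |

### B. The Reduced Recursion

Let $u_r,w_r\in\mathbb R^k$ be the projections of $x^r,g^r$, and let $n_r$ be the norm of the rest of $g^r$. Put
$$\psi_n(w)=\frac{\rho w}{\sqrt{\|w\|^2+n^2}},\qquad y_r=u_r+\psi_{n_r}(w_r).$$
When clipping is inactive, Algorithm 1 gives exactly
$$w_{r+1}=(1-\beta)w_r+\beta\Big(h_r(y_r,w_r)+\frac{\nu}{\sqrt d}\xi_r\Big),\qquad u_{r+1}=u_r-\gamma w_{r+1}. \tag{2}$$
Here $\xi_r\sim\mathcal N(0,I_k)$, and $h_r(y,w)$ averages the $SK$ local gradients obtained with first evaluation point $y$ and momentum $w$. The sequence $(n_r)$ is independent of the $\xi_r$ and of all sampling.

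## V. Theoretical Analysis

**Assumption 1 (Smoothness).** *Every $f_i(\cdot;\zeta)$ has gradient norm at most $G$, and derivatives of orders two to four of norm at most $L$.*

Clipping is then inactive, as is also assumed in [1].

**Assumption 2 (Manifold of minima).** *Let $\Gamma\subset\mathbb R^k$ be a submanifold, let $\Gamma_0\subseteq\Gamma$, and let $\mathcal U$ be the $\mu$-neighborhood of $\Gamma_0$. On $\Gamma\cap\mathcal U$, we have $f=f^*$ and $\nabla f=0$, the kernel of $H$ is the tangent space, and the other eigenvalues are at least $\mu$. The nearest-point map $\pi:\mathcal U\to\Gamma$ has two derivatives bounded by $L$. It satisfies $\pi(p+a)=p$ for $p\in\Gamma_0$ and normal vectors $a$ with $\|a\|<\mu$.*

**Assumption 3 (A direction of flattening).** *There are $\lambda_0,\Phi_0>0$ and $\Phi:\Gamma\to[0,\infty)$ such that $\Gamma_0=\{\Phi\le\Phi_0+1\}$ and $\Phi\circ\pi$ has two derivatives bounded by $L$ on $\mathcal U$. The gradient $X$ of $\Phi$ along $\Gamma$ satisfies*
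$$\nabla^3f(p)[v,v,X(p)]\ge\mu\|v\|^2$$
*whenever $p\in\Gamma_0$ and $v$ is spanned by eigenvectors of $H(p)$ with eigenvalues above $\lambda_0$.*

Assumption 3 says that moving along $-X$ lowers the large curvatures. It excludes local minima of sharpness above $\lambda_0$. Section VI verifies it in examples.

### A. Convergence Results

Write $p_r=\pi(u_r)$. All three theorems are proved in the Appendix.

**Theorem 1 (Sharpness floor).** *Under Assumptions 1 and 2, fix $\beta\in(0,1]$, $0<\gamma\le1/(2L)$ and $\lambda_c>0$, and choose $\sigma$ according to (1). There is $A=A(G,L,\mu,\beta,\gamma,\lambda_c)$ with the following property. Suppose $p_0\in\Gamma_0$, $\|u_0-p_0\|\le\rho$, and*
$$\rho\le\frac1A,\qquad \eta K\le\frac1{\sqrt S},\qquad AR\Big(\sqrt{\frac kd}+\frac1{\sqrt S}\Big)\log d\le\rho^2. \tag{3}$$
*With probability at least $1-1/d$, every $r\le R$ with $p_0,\dots,p_{r-1}\in\Gamma_0$ satisfies*
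$$\|u_r-p_r\|\le A\rho,\qquad \Lambda(x^r)\ge\min\{\Lambda(x^0),\lambda_c\}-A\rho .$$
*If $\Lambda(x^0)\le\lambda_c-A\rho$, these rounds also satisfy $\|u_r-u_0\|\le A\rho$.*

**Theorem 2 (The floor is attained).** *Suppose in addition that Assumption 3 holds, $\Phi(p_0)\le\Phi_0$, and $\gamma<1/\lambda_0-1/\lambda_c$. Let $A$ depend also on $\lambda_0$ and $\Phi_0$. With probability at least $1-1/d$, all $p_r$ lie in $\Gamma_0$,*
$$\frac1R\sum_{r=0}^{R-1}\|\nabla F(x^r)\|^2\le\frac AR,$$
*and all but $A\rho^{-9}\log^7d$ rounds $r\le R$ satisfy*
$$\big|\Lambda(x^r)-\min\{\Lambda(x^0),\lambda_c\}\big|\le A\rho .$$

The constant $A$ does not depend on $d,k,N,S$ or $K$. For example, fix a small $\rho$ and take $k\le d/\log^{20}d$, $S\ge\log^{20}d$ and $R=\lceil\log^8d\rceil$. Then (3) holds for large $d$, and the fraction of exceptional rounds tends to zero. The condition on $\eta K$ has the same form as one in [1, Theorem 1].

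For compact $\Gamma_0$, Assumption 3 forces $\Lambda\le\lambda_0<\lambda_c$ at a minimizer of $\Phi$. So flatter minima exist, and the algorithm stops short of them. Doubling the noise multiplier doubles the floor.

### B. Optimality Analysis

A smaller $\beta$ lowers the floor but slows the perturbation. To see whether another use of the private messages would be faster, we isolate the search for a sharp direction.

Hold the model at the minimum $x=0$ of $F(x)=\frac\lambda2\langle v_*,x\rangle^2$, where $v_*$ is uniform on the unit sphere. Give every client this loss, with $K=1$ and $G\ge\rho\lambda$. A *perturbation rule* chooses $\|\delta^r\|\le\rho$ as a randomized function of earlier answers. It then receives $\nabla F(\delta^r)+\mathcal N(0,\nu_r^2I_d/d)$, with noise levels fixed in advance. Algorithm 1 with $\gamma=0$ is such a rule, as is its Laplacian-smoothed variant in [1].

Let $\kappa_r=\rho\lambda/\nu_r$. Let $Q_r=\langle v_*,\delta^r\rangle^2/\rho^2$ be the fraction of the worst-case loss increase that $\delta^r$ achieves.

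**Theorem 3 (Optimal momentum).** *(a) Every perturbation rule satisfies*
$$\mathbb EQ_R\le\frac{16}{d}\prod_{r<R}(1+\kappa_r^2).$$

*(b) Fix $\rho,\lambda,\vartheta>0$ and $\kappa_r=\kappa>0$. Put $\tau_*=\sqrt{1+\kappa^2}$ and $R_*=\log d/\log(1+\kappa^2)$. Run Algorithm 1 with $\gamma=0$ and $\beta=1-1/\tau_*$ for $R=\lfloor(1+\vartheta)R_*\rfloor$ rounds. As $d\to\infty$,*
$$Q_R\to1-(1+\tau_*)^{-2}>3/4\quad\text{in probability}.$$

By (a), every rule has $\mathbb EQ_R\le16d^{-\vartheta}$ for $R\le(1-\vartheta)R_*$. Hence $R_*$ is the exact threshold. The optimal momentum places the floor at $\lambda_c=\lambda/(1+\tau_*)$.

### C. Privacy Analysis

With $S=N$ and $\sigma=\sqrt R/\epsilon$, the floor is
$$\lambda_c=\frac{G\sqrt{dR}}{\rho N\epsilon}\sqrt{\frac\beta{2-\beta}}.$$
For the search problem, we can optimize over all rules, run lengths and noise schedules.

**Corollary 1.** *In the setting of Theorem 3, let $S=N$, fix $\vartheta\in(0,1)$, and put*
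$$N_*=\frac{G\sqrt{d\log d}}{\rho\lambda\epsilon}.$$
*If $N\le(1-\vartheta)N_*$, every rule with budget $\epsilon$ has $\mathbb EQ_R\le16d^{-\vartheta}$. If $N\ge(1+\vartheta)N_*$, a suitably tuned Algorithm 1 with budget $\epsilon$ has $Q_R>3/4$ with probability $1-o(1)$.*

*Proof.* The budget constraint is equivalent to $\sum_r\kappa_r^2\le(N/N_*)^2\log d$. The first claim follows from Theorem 3(a) and $1+t\le e^t$. For the second, choose $\kappa>0$ with $\kappa^2\le(1+\vartheta)\log(1+\kappa^2)$. The run in Theorem 3(b) then has $R\kappa^2\le(1+\vartheta)^2\log d$. ∎

## VI. Examples

In both examples, the losses may be modified outside a large ball to meet Assumption 1. Compactness supplies the remaining derivative bounds.

**One outlying eigenvalue.** Let $f$ and $\Gamma$ be smooth, with $\ker H$ equal to the tangent space, and let $\Lambda|_\Gamma$ have compact sublevel sets. Suppose that wherever $\Lambda\ge\lambda_0$, the second eigenvalue is below $\lambda_0$ and $\nabla_\Gamma\Lambda\ne0$. Take $\Phi=\varphi(\Lambda)$, where $\varphi$ is smooth and unbounded, vanishes up to a point just below $\lambda_0$, and has positive derivative afterward. For a unit top eigenvector $v$, we get $\nabla^3f[v,v,X]=\varphi'(\Lambda)\|\nabla_\Gamma\Lambda\|^2>0$. This gives Assumption 3.

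**Matrix factorization.** Here many eigenvalues can exceed the floor, and they can coincide.

**Proposition 1.** *Let $f(U,V)=\frac12\|UV^\top-M\|_F^2$ with $M$ invertible, and let $\Gamma=\{UV^\top=M\}$ be nonempty. The least sharpness on $\Gamma$ is $2\|M\|$. Assumptions 2 and 3 hold for every $\lambda_0>2\|M\|$ and every $\Phi_0$.*

*Proof.* Let $\mathcal J$ be the derivative of $(U,V)\mapsto UV^\top$. On $\Gamma$ we have $H=\mathcal J^*\mathcal J$, and $\mathcal M=\mathcal J\mathcal J^*$ is the positive definite map $Z\mapsto UU^\top Z+ZVV^\top$. So $\Gamma$ is a manifold with tangent space $\ker H$. Also $\Lambda=\|U\|^2+\|V\|^2\ge2\|M\|$, with equality at a balanced factorization.

Put $D=U^\top U-V^\top V$ and $\Phi=\frac14\|D\|_F^2$. On $\Gamma$ we have $4\Phi=\|U^\top U\|_F^2+\|V^\top V\|_F^2-2\|M\|_F^2$, so the sublevel sets are compact. The gradient $X=(UD,-VD)$ is tangent to $\Gamma$.

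A vector $v$ as in Assumption 3 equals $\mathcal J^*Z=(ZV,Z^\top U)$, with $Z$ in the spectral subspace of $\mathcal M$ above $\lambda_0$. Differentiating $\|\mathcal Jv\|_F^2$ along $X$ with $v$ fixed gives
$$\begin{aligned}
\nabla^3f[v,v,X]&=2\big\langle\mathcal MZ,\ (UU^\top)^2Z+Z(VV^\top)^2-MM^\top Z-ZM^\top M\big\rangle\\
&\ge\langle Z,\mathcal M^3Z\rangle-4\|M\|^2\|\mathcal MZ\|_F\|Z\|_F\\
&\ge(\lambda_0-4\|M\|^2/\lambda_0)\|\mathcal MZ\|_F^2\ \ge\ (\lambda_0^2-4\|M\|^2)\|v\|^2 .
\end{aligned}$$
The first inequality uses $2(a^2+b^2)\ge(a+b)^2$ and the fact that left and right multiplication commute. ∎

## VII. Conclusion

We determined how far DP-FedPGN flattens the global model. It acts as an approximate constraint $\Lambda\le\lambda_c$ whose level is set by the privacy noise, so a target sharpness $\lambda$ calls for the radius $\rho=m/\lambda$. We also showed that its momentum rule is an optimal way to find a hidden sharp direction.

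Theorems 1 and 2 assume low intrinsic dimension, inactive clipping, a start near the minima and the horizon (3). Their exponents are not optimized. Theorem 3 concerns a fixed model and server-side rules with a fixed radius and clipping level, and it is not a lower bound for all private algorithms. We have not run experiments.

# Appendix

## A. Basic Facts and Notations

In Sections A–D, the symbols $O(\cdot)$, $\lesssim$ and $c>0$ involve only the constants on which $A$ may depend. We choose $A$ last, so $\rho$ and $1/d$ are as small as needed. Condition (3) gives $R\le\sqrt d$, and $m=\rho\lambda_c\asymp\nu\asymp\rho$. We use two standard facts.

**Matrix Hoeffding [22], [23].** Take $S$ symmetric $n\times n$ matrices of norm at most $B$, either independent or sampled uniformly without replacement. Their average differs from its mean by more than $t$ with probability at most $2n\exp(-St^2/(32B^2))$. By dilation, this also holds for vectors in $\mathbb R^{n-1}$.

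**Functions of matrices.** For smooth compactly supported $\chi$, the map $H\mapsto\chi(H)$ on symmetric matrices is Lipschitz with a dimension-free constant. To see this, write $\chi$ as a Fourier integral and use $\|e^{itH}-e^{itH'}\|\le|t|\|H-H'\|$. The spectrum of $H(p)$ lies in $\{0\}\cup[\mu,L]$. Hence the tangent projector $T(p)$ and the pseudoinverse $H(p)^\dagger$ are Lipschitz on $\Gamma\cap\mathcal U$.

Let $R'$ be the first $r\le R$ with $p_r\notin\Gamma_0$, or $R$ if there is none. A subscript $r$ on $H,T,X$ denotes evaluation at $p_r$. Define
$$a_r=u_r-p_r,\quad t_r=T_rw_r,\quad v_r=w_r-t_r,\quad z_r=(a_r,v_r),\quad q_r=a_r+\psi_m(v_r).$$
The vectors $a_r,v_r,q_r$ are normal to $\Gamma$. The *frozen step* $z_r^+=(a_r^+,v_r^+)$ is
$$v_r^+=(1-\beta)v_r+\beta H_rq_r,\qquad a_r^+=a_r-\gamma v_r^+. \tag{4}$$
We have $\psi_m(v_r)=\theta_rv_r$ with $0<\theta_r\le1/\lambda_c$. Thus
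$$v_r^+=B_rv_r+\beta H_ra_r,\qquad B_r=(1-\beta)I+\beta\theta_rH_r\succeq0 .$$
Finally, for an interval $\mathcal I$ of rounds, put
$$E(\mathcal I)=\sum_{r\in\mathcal I}\|z_r\|^2,\qquad \iota_r=m(1-\beta/2)^r+\frac\rho R,\qquad \omega_r=\|z_r\|^2+\|t_r\|+\iota_r .$$

## B. Main Lemmas

**Lemma 1 (Noise).** *Let $e_r=h_r(y_r,w_r)-\nabla f(y_r)+\nu\xi_r/\sqrt d$. With probability at least $1-1/(2d)$, all rounds satisfy $\|e_r\|\le\rho^2/R$ and $|n_r-m|\le\iota_r$.*

*Proof.* The remaining part of $g^r$ has law $\mathcal N(0,m_r^2I_{d-k}/d)$, where $m_r^2=m^2(1-(1-\beta)^{2r})$. Here $|m_r-m|\le m(1-\beta/2)^r$. With probability $1-d^{-2}$, Gaussian concentration gives, in all rounds,
$$|n_r-m_r|\lesssim m\Big(\frac kd+\sqrt{\frac{\log d}d}\Big),\qquad\|\xi_r\|\le\sqrt k+O(\sqrt{\log d}).$$
By (2), $\|w_r\|\le G+1$, so all local evaluation points are within $O(\eta K)$ of $y_r$. Replace them by $y_r$. Apply Hoeffding's inequality first to the choice of clients and then to their independent sample averages. With probability $1-d^{-2}$, this gives $\|h_r-\nabla f(y_r)\|\lesssim\eta K+\sqrt{\log d/S}$ in all rounds. Now use (3). ∎

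Lemmas 2–6 are deterministic statements on this event.

**Lemma 2 (Confinement).** *For $r\le R'$, the point $p_r$ is defined and $\|a_r\|+\|w_r\|\lesssim\rho$.*

*Proof.* Let $W_r=\|w_r\|^2/\beta+2(f(u_r)-f^*)/\gamma$. By (2),
$$\beta\nabla f(u_r)=w_{r+1}-(1-\beta)w_r+O(\rho).$$
Smoothness, $\gamma L\le1/2$ and $2\langle w_r,w_{r+1}\rangle\le\|w_r\|^2+\|w_{r+1}\|^2$ give
$$W_{r+1}-W_r\le-\|w_r\|^2-\tfrac12\|w_{r+1}\|^2+O(\rho\|w_{r+1}\|).$$
While $\|a_r\|\le\mu/L$, Taylor's theorem gives $W_r\asymp\|a_r\|^2+\|w_r\|^2$. It also gives $\|a_r\|\lesssim\|\nabla f(u_r)\|\lesssim\|w_r\|+\|w_{r+1}\|+\rho$. Hence $W_{r+1}\le(1-c)W_r+O(\rho^2)$.

Since $W_0\lesssim\rho^2$, induction gives $W_r\lesssim\rho^2$. For $r<R'$, the next iterate lies within $O(\rho)$ of $p_r\in\Gamma_0$. So its projection is defined and the Taylor bounds remain valid. ∎

In particular, $\omega_r\lesssim\rho$.

**Lemma 3 (Motion along the manifold).** *For $r<R'$, we have $\|T_rw_{r+1}\|\lesssim\omega_r$ and*
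$$p_{r+1}-p_r=-\gamma T_rw_{r+1}+O(\rho\omega_r),\qquad z_{r+1}=z_r^++O(\omega_r), \tag{5}$$
$$\|t_{r+1}\|\le(1-\beta/2)\|t_r\|+O(\|z_r\|^2+\iota_r). \tag{6}$$
*For every interval $\mathcal I=[i,j)\subseteq[0,R')$,*
$$\|p_j-p_i\|\lesssim\sum_{\mathcal I}\omega_r\lesssim\|t_i\|+E(\mathcal I)+\sum_{\mathcal I}\iota_r\lesssim\rho+E(\mathcal I). \tag{7}$$

*Proof.* Apply $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ to $(w_r,n_r)$ and $(v_r,m)$. This gives
$$y_r-p_r=q_r+O(\|t_r\|+\iota_r), \tag{8}$$
which also holds trivially at $r=0$. Therefore
$$\nabla f(y_r)=H_r(y_r-p_r)+O(\|z_r\|^2+\rho\|t_r\|+\rho\iota_r).$$
Since $T_rH_r=0$ and $\|e_r\|\le\rho\iota_r$, equation (2) yields
$$(I-T_r)w_{r+1}=v_r^++O(\omega_r),$$
$$\|T_rw_{r+1}\|\le(1-\beta+O(\rho))\|t_r\|+O(\|z_r\|^2+\iota_r).$$

The point $u_r-\gamma(I-T_r)w_{r+1}$ projects to $p_r$, and $D\pi=T_r+O(\rho)$ within distance $O(\rho)$ of $p_r$. Hence
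$$p_{r+1}-p_r=-\gamma T_rw_{r+1}+O(\rho\|T_rw_{r+1}\|).$$
As $T$ is Lipschitz, $\|t_{r+1}\|\le(1+O(\rho))\|T_rw_{r+1}\|$, which proves (6). The identities $v_{r+1}=w_{r+1}-t_{r+1}$ and $a_{r+1}=a_r-\gamma w_{r+1}-(p_{r+1}-p_r)$ complete (5). Summing (6) gives (7). ∎

**Lemma 4 (Summing frozen steps).** *Suppose that, for $\|z\|\lesssim\rho$, a function $Y(p,z)$ is $O(\rho^2)$ and $O(\rho)$-Lipschitz in $(p,z)$. Then every interval $\mathcal I\subseteq[0,R')$ satisfies*
$$\sum_{\mathcal I}\big[Y(p_r,z_r)-Y(p_r,z_r^+)\big]\lesssim\rho^2+\rho E(\mathcal I).$$

*Proof.* By (5), $Y(p_r,z_r^+)=Y(p_{r+1},z_{r+1})+O(\rho\omega_r)$. Telescope and use (7). ∎

## C. Analysis Below the Floor

Linear stability alone would not exclude a persistent oscillation below $\lambda_c$. The next lemma excludes it.

**Lemma 5 (Dissipation).** *There is a constant $A_1$ such that, if $\Lambda(p_r)\le\lambda_c-A_1\rho$ throughout $\mathcal I=[i,j)\subseteq[0,R')$, then $\|p_j-p_i\|\lesssim\rho$.*

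*Proof.* The function $\Psi(v)=\rho(\sqrt{\|v\|^2+m^2}-m)$ is even. Its gradient is $\psi_m$, and its Hessian is at most $I/\lambda_c$. Define
$$Y(p,z)=\frac{2-\beta}{2\beta}\langle v,H^\dagger v\rangle+\frac1\gamma\langle a,a+\gamma v\rangle+\Psi(v).$$
Consider one frozen step, omit the index $r$, and put $s=v+v^+$. We treat the three terms in turn.

- Equation (4) reads $\beta Hq=(1-\beta/2)(v^+-v)+\beta s/2$. Pairing it with $H^\dagger s/\beta$ shows that the first term changes by $\langle q,s\rangle-\frac12\langle s,H^\dagger s\rangle$.
- The second term changes by $-\langle a,s\rangle$.
- By evenness, $\Psi(v^+)=\Psi(v-s)$. So the third term changes by at most $-\langle\psi_m(v),s\rangle+\|s\|^2/(2\lambda_c)$.

Since $q=a+\psi_m(v)$, the linear terms cancel:
$$Y(p,z)-Y(p,z^+)\ge\tfrac12\big\langle s,(H^\dagger-\lambda_c^{-1}I)s\big\rangle\ge\frac{A_1\rho}{2\lambda_c^2}\|s\|^2 .$$
Lemma 4 gives $\sum_{\mathcal I}\|s_r\|^2\lesssim(\rho+E(\mathcal I))/A_1$.

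We next recover $z_r$ from $s_r$ and $s_{r+1}$. By (5),
$$s_{r+1}=(I+B_{r+1}-\beta\gamma H_r)v_r^++\beta H_ra_r+O(\omega_r).$$
Substituting $\beta H_ra_r=v_r^+-B_rv_r$ gives
$$s_{r+1}+B_rs_r=(2I+B_r+B_{r+1}-\beta\gamma H_r)v_r^++O(\omega_r).$$
The matrix on the right is at least $I$. This bounds $v_r^+$, then $v_r=s_r-v_r^+$, and then $a_r$, because $H_r\succeq\mu I$ on the normal space. Thus $\|z_r\|^2\lesssim\|s_r\|^2+\|s_{r+1}\|^2+\rho\omega_r$.

Sum over $\mathcal I$, bounding the last round by $O(\rho^2)$:
$$E(\mathcal I)\lesssim(A_1^{-1}+\rho)\big(\rho+E(\mathcal I)\big).$$
The hidden constant is independent of $A_1$. For large $A_1$ and small $\rho$, we get $E(\mathcal I)\le\rho$. Apply (7). ∎

**Proof of Theorem 1.** Lemma 2 gives the distance bound and $\Lambda(x^r)=\Lambda(p_r)+O(\rho)$. Call a round *low* if $\Lambda(p_r)\le\lambda_c-A_1\rho$. Only low rounds need a lower bound.

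For a low round $r\le R'$, let $[i,r]$ be the longest interval of low rounds ending at $r$. Lemma 5 gives $\Lambda(p_r)\ge\Lambda(p_i)-O(\rho)$. Either $i=0$, or round $i-1$ is not low and $\Lambda(p_i)\ge\lambda_c-O(\rho)$ by (5). This proves the lower bound.

Now suppose $\Lambda(p_0)\le\lambda_c-A_2\rho$ for a large constant $A_2$. If $j\le R'$ were the first round that is not low, Lemma 5 on $[0,j)$ would give $\Lambda(p_j)\le\Lambda(p_0)+O(\rho)$, a contradiction. So all rounds are low, and Lemmas 2 and 5 give $\|u_r-u_0\|\lesssim\rho$. ∎

## D. Analysis Above the Floor

We show that the total oscillation is bounded, and that every visit above the floor uses a definite amount of it.

**Lemma 6 (Total oscillation).** *Under the hypotheses of Theorem 2, all $p_r$ lie in $\Gamma_0$ and $E([0,R))\lesssim1$.*

*Proof.* All sums run over $[0,R')$, and $E=E([0,R'))$.

*Step 1: small eigenvalues carry little oscillation.* Choose $\lambda_1>\lambda_0$ with $\lambda_1(\gamma+1/\lambda_c)<1$. Let $\chi$ be smooth and compactly supported, equal to one on $[0,\lambda_0]$ and zero on $[\lambda_1,\infty)$. Put $P=\chi(H(p))$ and
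$$Y(p,z)=\|Pv\|^2/\beta+\langle Pa,HPa\rangle/\gamma .$$
In an eigen-coordinate with $\mu\le\lambda\le\lambda_1$, the frozen step is $v^+=bv+\beta\lambda a$. Here $b=1-\beta+\beta\theta_r\lambda\ge0$ and $1-b-\beta\gamma\lambda\ge c$. The change in $v^2+\beta\lambda a^2/\gamma$ is
$$-v^2+2bvv^+-(1-\beta\gamma\lambda)(v^+)^2\le-c\big(v^2+(v^+)^2\big).$$
Since $\beta\lambda a=v^+-bv$, this controls $a^2$ as well. As $q_r=a_r+\theta_rv_r$, Lemma 4 gives
$$\sum\|P_rq_r\|^2\lesssim\rho^2+\rho E. \tag{9}$$

*Step 2: the vectors $q_r$ control the oscillation.* By (4) and convexity, $\|v_r^+\|^2\le(1-\beta)\|v_r\|^2+\beta L^2\|q_r\|^2$. Apply Lemma 4 to $Y=\|v\|^2$, and use $a_r=q_r-\theta_rv_r$:
$$E\lesssim\sum\|q_r\|^2+\rho^2+\rho E. \tag{10}$$

*Step 3: oscillation decreases $\Phi$.* Put
$$\tilde\Phi_r=\Phi(p_r)-\gamma\frac{1-\beta}\beta\langle X_r,w_r\rangle=\Phi(p_r)+O(\rho).$$
Use (5), then (2), and then Taylor's theorem with (8) and $H_rX_r=0$:
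$$\begin{aligned}
\tilde\Phi_{r+1}-\tilde\Phi_r&=-\frac\gamma\beta\langle X_r,w_{r+1}-(1-\beta)w_r\rangle+O(\rho\omega_r)\\
&=-\gamma\langle X_r,\nabla f(y_r)\rangle+O(\rho\omega_r)\\
&=-\frac\gamma2\nabla^3f(p_r)[q_r,q_r,X_r]+O(\rho\omega_r).
\end{aligned}$$
Assumption 3 applies to $(I-P_r)q_r$. By Young's inequality,
$$\nabla^3f(p_r)[q_r,q_r,X_r]\ge\tfrac\mu2\|q_r\|^2-O(\|P_rq_r\|^2).$$
Summing and using (7), (9) and (10) gives
$$\Phi(p_{R'})+cE\le\Phi_0+O(\rho)+O(\rho E).$$
For small $\rho$, the last term is absorbed. Then $p_{R'}\in\Gamma_0$, so $R'=R$. Since $\Phi\ge0$, we also get $E\lesssim1$. ∎

Put $\ell=\lceil A_3\rho^{-1}\log d\rceil$ for a large constant $A_3$. If $R<\ell^7$, the bound on exceptional rounds in Theorem 2 is trivial. So assume $R\ge\ell^7$. Then $\iota_j\lesssim\rho\ell^{-7}$ for $j\ge\ell$.

**Lemma 7 (Escape).** *For $2\ell\le r<R-\ell$, let $\mathcal B_r$ be the event that $p_r\in\Gamma_0$, $\Lambda(p_r)\ge\lambda_c+\rho$, and*
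$$\|(u_j-p_r,w_j)\|\le\rho\ell^{-3},\qquad|n_j-m|\le\iota_j\qquad(r<j\le r+\ell).$$
*Then $\Pr(\mathcal B_r)\le d^{-2}$.*

*Proof.* Condition on the rounds before $r$, which determine $p_r$. We may assume that $p_r$ meets the first two conditions.

*Step 1: the linearization expands.* In an eigenbasis of $H_r$, let $J$ be the orthogonal direct sum of the blocks
$$J_\lambda=\begin{pmatrix}1-\beta\gamma\lambda&-\gamma b_\lambda\\ \beta\lambda&b_\lambda\end{pmatrix},\qquad b_\lambda=1-\beta+\frac{\beta\lambda}{\lambda_c},$$
acting on $(u-p_r,w)$. Since $\det J_\lambda=b_\lambda$, the spectral radius $\tau$ of $J$ satisfies $\tau^2\ge1+\beta\rho/\lambda_c$. Thus $\tau^{\ell-1}\ge d^4$ for large $A_3$. The Schur form of each block gives $\|J^j\|\lesssim(1+j)\tau^j$.

Choose a unit eigenvector $v_*$ of $H_r$ whose block $J_\lambda$ has spectral radius $\tau$, and put $z_*=(-\gamma v_*,v_*)$. In that plane, $\det(z_*,Jz_*)=\gamma$. So these two vectors form a basis with bounded condition number, and
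$$\tau^j\le\|J_\lambda^j\|\lesssim\|J^jz_*\|+\|J^{j+1}z_*\|\lesssim\|J^jz_*\| .$$

Suppose matrices $M_1,\dots,M_{\ell-1}$ each differ from $J$ by $O(\rho\ell^{-3})$. Expanding their product by the number of error factors gives
$$\|M_{\ell-1}\cdots M_1-J^{\ell-1}\|\lesssim\ell\tau^{\ell-1}\big[(1+O(\rho\ell^{-2}))^\ell-1\big]\lesssim\rho\tau^{\ell-1}.$$
Consequently,
$$\|M_{\ell-1}\cdots M_1z_*\|\gtrsim d^4. \tag{11}$$

*Step 2: the true Jacobians are close to $J$.* Let $\mathcal D$ be the ball of radius $\rho\ell^{-3}$ about $(p_r,0)$. Let $\hat H_j$ average the sampled Hessians of round $j$, evaluated at $p_r$. By matrix Hoeffding and (3), with probability at least $1-d^{-3}$ we have $\|\hat H_j-H_r\|\le1/R$ for all $r<j<r+\ell$.

Assume this and $|n_j-m|\le\iota_j$. On $\mathcal D$, direct differentiation gives $D\psi_{n_j}=I/\lambda_c+O(\ell^{-6})$. The local evaluation points have derivative $(I,0)+O(\eta K)$ with respect to $(y,w)$. Hence
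$$Dh_j(y,w)=(\hat H_j,0)+O(\|y-p_r\|+\eta K).$$
Here $\|y-p_r\|\lesssim\rho\ell^{-3}$, $\eta K\le1/R\le\ell^{-7}$ and $\ell\ge1/\rho$. So the Jacobian of the round-$j$ map (2) is $J+O(\rho\ell^{-3})$ throughout $\mathcal D$.

*Step 3: coupling.* Condition on all randomness except the standard normal variable $\xi=\langle\xi_r,v_*\rangle$. The conditions of Step 2 do not involve $\xi$. Suppose two values $\xi,\xi'$ both produce $\mathcal B_r$.

At round $r+1$, the two states differ by $\beta\nu d^{-1/2}(\xi-\xi')z_*$. Both stay in the convex set $\mathcal D$, so each later round multiplies their difference by an average of Jacobians on $\mathcal D$. By (11), $\rho d^{7/2}|\xi-\xi'|\lesssim\rho$. The values producing $\mathcal B_r$ therefore lie in an interval of length at most $d^{-3}$. The total probability is at most $2d^{-3}$. ∎

**Proof of Theorem 2.** With probability at least $1-1/d$, Lemma 1 holds and no $\mathcal B_r$ occurs. Lemma 6 and $\|\nabla F(x^r)\|\le L\|a_r\|$ give the first two claims. Theorem 1 gives the lower bound on sharpness. Its proof also gives the upper bound when $\Lambda(p_0)\le\lambda_c-A_2\rho$. In the remaining case, it suffices to count the rounds with $\Lambda(p_r)\ge\lambda_c+\rho$.

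Take such a round with $2\ell\le r<R-\ell$, and suppose
$$E([r-\ell,r+\ell])\le\rho^2\ell^{-6}/4 .$$
Iterating (6) from $r-\ell$ gives $\|t_r\|\lesssim\rho\ell^{-6}$. Then (7) gives $\sum_{j=r}^{r+\ell}\omega_j\lesssim\rho\ell^{-6}$. So, for $r<j\le r+\ell$,
$$\|(u_j-p_r,w_j)\|\le\|z_j\|+\|t_j\|+\|p_j-p_r\|\le\rho\ell^{-3}.$$
This is the excluded event $\mathcal B_r$.

Each counted round is therefore the center of a window with $E>\rho^2\ell^{-6}/4$. Every round belongs to at most $2\ell+1$ windows. By Lemma 6, the count is $O(\rho^{-2}\ell^7)=O(\rho^{-9}\log^7d)$, including the $3\ell+1$ boundary rounds. ∎

## E. Analysis of Perturbation Rules

**Proof of Theorem 3(a).** Let $\mathsf I_r$ be the mutual information between $v_*$ and the history before round $r$, including the rule's random seed. Put $b_r=d\,\mathbb EQ_r$.

Conditional mutual information is at most the expected Kullback–Leibler divergence from any reference law. Comparing the next answer with $\mathcal N(0,\nu_r^2I_d/d)$ gives
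$$2\mathsf I_{r+1}\le2\mathsf I_r+\kappa_r^2b_r,\qquad\mathsf I_0=0 .$$
For a fixed unit vector $e$, every moment of $d\langle v_*,e\rangle^2$ is at most the corresponding moment of $\chi_1^2$. The Donsker–Varadhan inequality therefore gives
$$tb_r\le2\mathsf I_r-\log(1-t)\qquad(0\le t<1).$$
If $b_r>1$, take $t=1-1/b_r$ to get $2\mathsf I_r\ge b_r-1-\log b_r\ge(\sqrt{b_r}-1)^2$. Thus $\sqrt{b_r}\le1+s_r$ in all cases, where $s_r=\max\{1,\sqrt{2\mathsf I_r}\}$.

With $\tau_r=\sqrt{1+\kappa_r^2}$, it follows that
$$s_{r+1}^2\le s_r^2+\kappa_r^2(1+s_r)^2\le\tau_r^2s_r^2+3\kappa_r^2s_r\le\big(\tau_rs_r+3(\tau_r-1)\big)^2 .$$
The last step uses $\kappa_r^2\le2\tau_r(\tau_r-1)$. Hence $s_{r+1}+3\le\tau_r(s_r+3)$. Since $s_0=1$, we obtain $\sqrt{b_R}\le4\prod_{r<R}\tau_r$. ∎

**Proof of Theorem 3(b).** Here $k=1$, and (2) becomes
$$w_{r+1}=\phi_{n_r}(w_r)+\frac{\beta\nu}{\sqrt d}\xi_r,\qquad\phi_n(w)=(1-\beta)w+\beta\lambda\psi_n(w).$$
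For $n>0$, the map $\phi_n$ is odd and increasing. Our choice of $\beta$ gives
$$\phi_m'(0)=1-\beta+\kappa\sqrt{\beta(2-\beta)}=\tau_*,\qquad\rho\lambda/m=1+\tau_* .$$
Choose $1<\tau<\tau'<\tau_*$ with $(1+\vartheta)\log\tau>\log\tau_*$. Choose a small $c>0$ such that $\phi_n'(w)\ge\tau'$ whenever $|w|\le c$ and $|n-m|\le c$.

Let $\ell=\lceil\sqrt{\log d}\,\rceil$. With probability $1-o(1)$, we have $n_r=m+o(1)$ uniformly for $\ell\le r\le R$. Condition on such a sequence and on every $\xi_r$ except $\xi_\ell$. Consider the values of $\xi_\ell$ that keep $|w_r|\le d^{-1/2}\log^2d$ for all $\ell<r\le2\ell$. Two such trajectories separate by a factor of at least $\tau$ per round. So these values form a set of diameter $O(\tau^{-\ell}\log^2d)=o(1)$.

Thus, with probability $1-o(1)$, $|w_r|$ exceeds $d^{-1/2}\log^2d$ at some round in $(\ell,2\ell]$, and $|\xi_r|\le\log d$ in all rounds. From then on, $|w_{r+1}|\ge\tau|w_r|$ until $|w_r|>c$. This happens by round $(1+o(1))\log d/(2\log\tau)$, so the number of remaining rounds tends to infinity.

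Afterward, $|w_r|$ stays in $[c,\rho\lambda+1]$, because $\phi_{n_r}(c)\ge\tau'c$ and $|\phi_n(w)|\le(1-\beta)|w|+\beta\rho\lambda$. On this interval, the iterates of the increasing map $\phi_m$ converge uniformly to its unique positive fixed point $w_*$, given by $w_*^2+m^2=\rho^2\lambda^2$.

Compare the last $j$ rounds with $j$ iterations of $\phi_m$. Letting first $d\to\infty$ and then $j\to\infty$ gives $|w_R|\to w_*$ in probability. Therefore
$$Q_R=\frac{w_R^2}{w_R^2+n_R^2}\to1-\frac{m^2}{\rho^2\lambda^2}=1-(1+\tau_*)^{-2}. \qquad ∎$$
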